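# The price of pseudo-observations in sparse M-estimation, with sharp rates for smooth copula mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** Poignard and Fermanian (2022) account for unknown margins by enlarging the regularization parameter, so that the cost of the margins is multiplied by the sparsity $k_0$. For i.i.d. data, under boundedness, smoothness and curvature conditions on the loss, we show that the usual regularization suffices and that the cost is additive. We then find its exact order for $k_0$-sparse mixtures of $m$ known $q$-variate copulas. The component densities have bounded ratios, a nondegenerate Gram matrix, first and second relative derivatives at most $L$ and $L^2$, and mutual information at most $I$. In the worst case over such families, the minimax squared error is of order
$$\min\Big\{1,\ \frac{k_0\ln(em/k_0)+L^2q\min(q,I)}{n}\Big\},$$
and the pseudo-likelihood estimator attains it. This holds for $I\ge2$, $L$ above an absolute constant $L_0$, $2\le k_0\le m\le(L/L_0)^q$ and $k_0^2\ln(em/k_0)\le n$. The term in $q$ disappears when the margins are known.

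**Keywords** Copulas · Minimax lower bound · Mutual information · Pseudo-observations · Sparsity

## 1 Introduction

Sparsity makes it possible to estimate $d$ parameters from far fewer than $d$ observations. If only $k_0$ of them are nonzero, a penalized M-estimator typically has squared error of order $k_0\ln d/n$. Under restricted curvature, this holds even for the stationary points of non-convex criteria (Loh and Wainwright 2015).

A semi-parametric copula model also contains $q$ unknown marginal distributions, and sparsity says nothing about them. The standard method replaces them by their empirical versions and works with the resulting pseudo-observations (Genest et al. 1995). We ask what this costs when $q$ is large, and whether another method could pay less.

Poignard and Fermanian (2022) gave finite sample bounds for this problem. Their error is of order $\lambda_n\sqrt{k_0}$, where the regularization parameter $\lambda_n$ must dominate the sup-norm of the score at the pseudo-observations. Their Section 2.5 concludes that $\lambda_n$ should in general grow from $(\ln d/n)^{1/2}$ to $d^2q/\sqrt n$ (we read the symbol $p$ there as $q$). The squared error bound is then $k_0d^4q^2/n$.

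Fermanian and Poignard (2024) later proved asymptotic oracle properties, allowing unbounded losses and a diverging number of parameters. Gauss and Nagler (2025) let $q$ diverge too and recover the known-margin rate. They assume that the first-order correction for the margins has bounded variance, and they need a growth condition stronger than $q^3=o(n)$. For Gaussian copulas of fixed dimension, information bounds are given by Hoff et al. (2014). For mixtures of $m$ known densities, which corresponds to known margins, Dalalyan and Sebbar (2018) show that maximum likelihood attains the rate $k_0\ln m/n$, and they prove a nearly matching lower bound.

We obtain three results.

1. Under Assumptions 1–3 below, $\lambda_n$ need not be enlarged. The pseudo-observations add to the risk a term that is not multiplied by $k_0$ or $\ln d$ (Theorem 2).
2. This term is governed by a relative entropy. If the log-copula density has bounded second derivatives and $q\le n$, that entropy is at most of order $q\min(q,1+\mathcal I)$, where $\mathcal I$ is the mutual information of the copula (Theorem 1).
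3. For the smooth mixtures and the parameter range described in the abstract, no estimator can improve the resulting worst-case $\ell_2$ and $\ell_1$ rates (Theorem 3).

For these mixtures with $L$ fixed, the cost $k_0d^4q^2/n$ can therefore be reduced to $q^2/n$, and no further. With bounded mutual information it can be reduced to $q/n$, and no further. We know of no earlier result that separates the cost of the margins from the sparsity and identifies its order as $q$ grows.

Section 2 sets up the framework and states the upper bounds. Section 3 treats some copula families and gives the minimax theorem. Section 4 presents an explicit one-parameter example. The longer proofs are in the Appendix.

## 2 Penalized criteria and the cost of pseudo-observations

### 2.1 Copula models

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^q$, $q\ge2$, with continuous margins $F_1,\dots,F_q$ and a positive copula density $c$. Set $U_{i,k}=F_k(X_{i,k})$ and $\mathcal U=(U_1,\dots,U_n)$. Let $r_{i,k}$ be the rank of $X_{i,k}$ in the $k$th column. The pseudo-observations are $\hat U_{i,k}=r_{i,k}/(n+1)$.

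We write $Pf=\int fc$, and $\mathrm{KL}$ for the Kullback–Leibler divergence between laws. The mutual information of the copula is
$$\mathcal I(c)=\int_{[0,1]^q}c\ln c ,$$
and we assume that it is finite.

The proofs use a third sample, built as in the randomized rank tests of Bell and Doksum (1965). Draw an $n\times q$ array of i.i.d. uniform variables, independently of the data. Let $W_{(1),k}<\dots<W_{(n),k}$ be its ordered $k$th column, and set
$$V_{i,k}=W_{(r_{i,k}),k},\qquad \mathcal V=(V_1,\dots,V_n),\qquad D_n(c)=\mathrm{KL}(\mathcal V\,\|\,\mathcal U).$$
Given the data, $V_i$ has independent coordinates and mean $\hat U_i$.

### 2.2 The optimization program

Let $\ell(\theta,u)$ be differentiable in $\theta$, and let $\Theta\subset\{\theta\in\mathbb R^d:\|\theta\|_1\le R\}$ be convex. We consider
$$\min_{\theta\in\Theta}\Big\{\mathbb G_n(\theta)+\sum_{j=1}^dp(\lambda_n,\theta_j)\Big\},\qquad \mathbb G_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,\hat U_i).\tag{1}$$
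A point $\hat\theta\in\Theta$ is *stationary* if
$$\langle\nabla\mathbb G_n(\hat\theta)+\zeta,\ \theta-\hat\theta\rangle\ge0\quad\text{for all }\theta\in\Theta,$$
for some $\zeta$ with $\zeta_j=p'(\lambda_n,\hat\theta_j)$ when $\hat\theta_j\ne0$ and $|\zeta_j|\le\lambda_n$ otherwise. Stationary points are always chosen measurably.

### 2.3 Assumptions on the loss and the regularizer

**Assumption 1** The target $\theta_0\in\Theta$ has at most $k_0$ nonzero coordinates, where $1\le k_0\le d$.

**Assumption 2** The penalty is $\mu$-amenable. That is, $t\mapsto p(\lambda_n,t)$ is even and vanishes at zero. On $(0,\infty)$ it is non-decreasing and differentiable, $p(\lambda_n,t)/t$ is non-increasing, and $p'(\lambda_n,0+)=\lambda_n$. Finally, $p(\lambda_n,t)+\mu t^2/2$ is convex.

This covers the LASSO, SCAD and MCP penalties. We only use the consequence
$$\max(0,\lambda_n-\mu t)\le p'(\lambda_n,t)\le\lambda_n,\qquad t>0.\tag{2}$$

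**Assumption 3** There are a vector $\psi(u)$ and a symmetric matrix $H(u)$, both $C^2$ on $[0,1]^q$, and constants $\alpha,B>0$ and $K\ge0$, such that $f_\Delta(u)=\psi(u)'\Delta+\Delta'H(u)\Delta$ has the following properties.

(i) If $\theta_0+\Delta\in\Theta$, then $\langle\nabla_\theta\ell(\theta_0+\Delta,u),\Delta\rangle\ge f_\Delta(u)$ for all $u$, and $Pf_\Delta\ge\alpha\|\Delta\|_2^2$.

(ii) If $\|\Delta\|_1\le2R$, then $|f_\Delta|\le B$, $Pf_\Delta^2\le B\,Pf_\Delta$, and $|\partial_k^2f_\Delta|\le BK$ for every $k\le q$.

Here $\partial_k=\partial/\partial u_k$, and $\psi$ is typically the score at $\theta_0$. The matrix $H(u)$ may be indefinite. Positive curvature is required only in the population, so restricted strong convexity does not have to be checked on the pseudo-sample.

### 2.4 Finite sample bounds

Although the vectors $V_i$ are dependent, $D_n(c)$ is controlled by the law of a single one.

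**Lemma 1** *We have*
$$\mathrm{KL}(\mathcal V\|\mathcal U)+\mathrm{KL}(\mathcal U\|\mathcal V)=n\,\mathrm E[\ln c(U_1)-\ln c(V_1)].$$

*Proof* Under Lebesgue measure on $[0,1]^{nq}$, the ranks and the columnwise order statistics are independent, and together they determine the array. The sample $\mathcal U$ has density $\mathcal L=\prod_ic(u_i)$. The sample $\mathcal V$ has the same ranks, and its order statistics are drawn independently from their law under Lebesgue measure. Its density $\bar{\mathcal L}$ is therefore the Lebesgue conditional expectation of $\mathcal L$ given the ranks.

The function $\bar{\mathcal L}$ takes finitely many positive values. In particular, the positive part of $\ln c(V_1)$ is integrable. Since $\bar{\mathcal L}(\mathcal U)=\bar{\mathcal L}(\mathcal V)$, the terms $\ln\bar{\mathcal L}$ cancel when the two divergences are added. What remains is $\mathrm E[\ln\mathcal L(\mathcal U)-\ln\mathcal L(\mathcal V)]$, and exchangeability gives the result. □

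**Theorem 1** *(a) Suppose that $\ln c$ is $C^2$ on $[0,1]^q$ and that $|\partial_k\partial_l\ln c|\le\Lambda$ for all $k,l$. Then $D_n(c)\le\Lambda q^2/6$. If $q\le n$, then also*
$$D_n(c)\le\Lambda q\,\{\mathcal I(c)+2\}.$$

*(b) Let $T:(0,1)\to\mathbb R$ be continuous, strictly increasing and square integrable. Suppose that $\ln c(u)=h(T(u_1),\dots,T(u_q))$, where $h$ is $C^2$ with $\nabla^2h\succeq-\Gamma\,\mathrm{Id}$ on $T((0,1))^q$, for some $\Gamma\ge0$. Then*
$$D_n(c)\le\Gamma q\sum_{r=1}^n\operatorname{Var}T(W_{(r),1}).$$

**Theorem 2** *Let Assumptions 1–3 hold with $\mu\le\alpha/4$, and let*
$$\lambda_n\ge\frac{6B}{R}\sqrt{\frac{\ln(ed/k_0)}n}.$$
*Then every stationary point $\hat\theta$ of (1) satisfies*
$$\mathrm E\big[\alpha\|\hat\theta-\theta_0\|_2^2+4\lambda_n\|\hat\theta-\theta_0\|_1\big]\le\frac{64k_0\lambda_n^2}{\alpha}+\frac Bn\big\{32k_0+16D_n(c)+qK\big\}.\tag{3}$$
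*If (1) is computed from $\mathcal U$, the same bound holds without $16D_n(c)+qK$.*

The proofs are in Appendices A.1 and A.2.

### 2.5 Discussion

Fix $\alpha,B,R,K,\Lambda$, let $q\le n$, and take the smallest admissible $\lambda_n$. Theorems 1(a) and 2 give
$$\mathrm E\|\hat\theta-\theta_0\|_2^2\lesssim\frac{k_0\ln(ed/k_0)}n+\frac{q\min\{q,1+\mathcal I(c)\}}n .$$
For comparison, suppose that each score component is bounded and Lipschitz in each $u_k$. The Dvoretzky–Kiefer–Wolfowitz inequality then bounds the sup-norm of the pseudo-score at the level $(\ln d/n)^{1/2}+q/\sqrt n$. This leads only to $k_0(\ln d+q^2)/n$. Theorem 2 does better because $\lambda_n$ does not have to dominate that sup-norm.

Our assumptions do not contain those of Poignard and Fermanian (2022). Their main theorem is deterministic and allows dependent data and unbounded scores. Ours is a bound in expectation for i.i.d. data under Assumption 3.

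**Remark 1** The proof shows that the term $qK$ disappears if $\mathbb G_n$ integrates the loss against the empirical beta copula of Segers et al. (2017).

## 3 Application to copula families

### 3.1 Gaussian and Clayton copulas

These densities are singular at the boundary, so Theorem 1(a) does not apply. Part (b) still bounds $D_n(c)$, and hence (3), for any loss that satisfies Assumption 3. We do not claim that these two bounds are sharp.

**Proposition 1** *For the Gaussian copula with nonsingular correlation matrix $\Sigma$, and for $n\ge3$,*
$$D_n(c)\le C\{\lambda_{\min}(\Sigma)^{-1}-1\}\,q\ln\ln n,$$
*where $C$ is absolute. For the Clayton copula with parameter $a>0$,*
$$D_n(c)\le a(aq+1)\,q\,(1+\ln n).$$

*Proof* In the Gaussian case, let $T$ be the normal quantile function. Then $\nabla^2h=\mathrm{Id}-\Sigma^{-1}$. The sum of the variances of the normal order statistics is at most $n$ times the expected squared quadratic Wasserstein distance between $N(0,1)$ and its empirical measure. That expectation is at most $C\ln\ln n/n$ (Bobkov and Ledoux 2019, Corollary 6.14).

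In the Clayton case, take $T=\ln$. Up to an affine function, $h(z)=-(q+1/a)\ln A(z)$, where $A(z)=\sum_ke^{-az_k}-q+1$. With $v_k=e^{-az_k}/A(z)\le1$,
$$\nabla^2\ln A=a^2\{\operatorname{diag}(v)-vv'\}\preceq a^2\,\mathrm{Id}.$$
Finally, $\operatorname{Var}\ln W_{(r),1}=\sum_{j=r}^nj^{-2}$, and these variances add up to $\sum_{j\le n}1/j$. □

### 3.2 Mixtures of copulas

Let $c_1,\dots,c_m$ be known copula densities, which we call a dictionary. Let $\Theta$ be the probability simplex, $c_\theta=\sum_j\theta_jc_j$, and $\ell(\theta,u)=-\ln c_\theta(u)$. The true copula density is $c_{\theta_0}$. This is the model of Section 3.3 of Poignard and Fermanian (2022), with $d=m$ and $R=1$.

Let $\mathcal D=\mathcal D(q,m,L,I,M,\kappa)$ be the class of dictionaries of positive $C^2$ copula densities on $[0,1]^q$ such that, for all indices:

- (M1) $c_i\le Mc_j$;
- (M2) $\int(\sum_j\Delta_jc_j)^2/c_1\ge\kappa\|\Delta\|_2^2$ whenever $\sum_j\Delta_j=0$;
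- (M3) $|\partial_kc_j|\le Lc_j$ and $|\partial_k\partial_lc_j|\le L^2c_j$;
- (M4) $\mathcal I(c_j)\le I$.

Set
$$\tau=L^2q\min(q,I),\qquad\varepsilon_n^2=\frac{k_0\ln(em/k_0)+\tau}{n}.$$

**Proposition 2** *Let $L\ge1$ and $I\ge2$, let the dictionary belong to $\mathcal D$, and let Assumption 1 hold. Let $\hat\theta$ be either*

- *a maximizer of the unpenalized pseudo-likelihood over $\Theta$, or*
- *a stationary point of (1) with a $\mu$-amenable penalty, $\mu\le\kappa/(4M^2)$, and $\lambda_n=54M\{\ln(em/k_0)/n\}^{1/2}$.*

*Then, for a constant $C$ that depends only on $M$ and $\kappa$,*
$$\mathrm E\|\hat\theta-\theta_0\|_2^2\le C\min(1,\varepsilon_n^2),\qquad\mathrm E\|\hat\theta-\theta_0\|_1^2\le C\min(1,k_0\varepsilon_n^2).$$

*Proof* Both squared errors are at most 4, so we may assume $q\le n$. Put
$$z_\Delta=\sum_j\Delta_j(c_j/c_{\theta_0}-1),\qquad f_\Delta=-z_\Delta+z_\Delta^2/M.$$
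Since $Pz_\Delta=0$, we have $Pf_\Delta=Pz_\Delta^2/M$. If $\theta=\theta_0+\Delta\in\Theta$, then $1+z_\Delta=c_\theta/c_{\theta_0}\in(0,M]$, and
$$\langle\nabla_\theta\ell(\theta,\cdot),\Delta\rangle=-z_\Delta+\frac{z_\Delta^2}{1+z_\Delta}\ge f_\Delta .$$
By (M1) and (M2), Assumption 3(i) holds with $\alpha=\kappa/M^2$.

If $\|\Delta\|_1\le2$, then (M1) and (M3) give $|z_\Delta|\le2M$, $|\partial_kz_\Delta|\le4ML$ and $|\partial_k^2z_\Delta|\le16ML^2$. Hence $|f_\Delta|\le3|z_\Delta|$ and $|\partial_k^2f_\Delta|\le112ML^2$. Assumption 3(ii) thus holds with $B=9M$ and $K=13L^2$.

Condition (M3) passes to mixtures, so $|\partial_k\partial_l\ln c_{\theta_0}|\le2L^2$. By convexity, $\mathcal I(c_{\theta_0})\le I$. Theorem 1(a) gives $D_n(c_{\theta_0})\le4\tau$, and Theorem 2 gives the $\ell_2$ bound. The unpenalized estimator is covered because it is stationary for the LASSO program, with $\zeta=\lambda_n(1,\dots,1)'$.

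Finally, $\hat\theta-\theta_0$ sums to zero and is nonnegative off the support of $\theta_0$. Therefore $\|\hat\theta-\theta_0\|_1\le2\sqrt{k_0}\,\|\hat\theta-\theta_0\|_2$. □

Our main result is that these bounds cannot be improved. For $\nu\in\{1,2\}$, let
$$\mathcal R_\nu=\sup_{(c_j)\in\mathcal D}\ \inf_{\tilde\theta}\ \sup_{\theta_0,\,F_1,\dots,F_q}\mathrm E\|\tilde\theta-\theta_0\|_\nu^2 .$$
The inner supremum is over $k_0$-sparse weights and continuous margins. The estimator $\tilde\theta$ may use the dictionary, $k_0$ and the full data $X_1,\dots,X_n$.

**Theorem 3** *There are absolute constants $L_0\ge1$ and $\kappa_0>0$ with the following property. Let $M\ge3$, $0<\kappa\le\kappa_0$, $q\ge2$, $I\ge2$ and $L\ge L_0$, and suppose that*
$$2\le k_0\le m\le(L/L_0)^q,\qquad k_0^2\ln(em/k_0)\le n .$$
*Then, up to constants that depend only on $M$ and $\kappa$,*
$$\mathcal R_2\asymp\min(1,\varepsilon_n^2),\qquad\mathcal R_1\asymp\min(1,k_0\varepsilon_n^2).$$
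*If the margins are known, the same statement holds with $\tau$ replaced by zero.*

The proof is in Appendix A.3. It constructs two laws that are hard to tell apart although their copulas are far apart. A binary latent variable moves all $q$ margins together, and an oscillating factor in the density adds up these $q$ displacements.

**Remark 2** A bound of the form $\mathrm E\|\hat\theta-\theta_0\|_2^2\lesssim k_0\lambda_n^2$, valid over $\mathcal D$ with $\lambda_n$ independent of $k_0$, cannot be sharp throughout this range. The case $k_0=2$ forces $\lambda_n^2\gtrsim\min(1,\tau/n)$. The bound then exceeds the minimax risk by a factor of order at least $k_0$ whenever $k_0\ln(em/k_0)\le\tau\le n$.

**Remark 3** The lower bound involving $\tau$ uses only two marginal distributions, each shared by all coordinates. It therefore also applies to any parametric marginal model that contains both.

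## 4 An explicit example

The least favourable dictionary in Theorem 3 depends on $n$. The growth of the risk with $q$ can already be seen in a family that does not. Let $S(u)=2\pi(u_1+\dots+u_q)$ and
$$c_1=1+\tfrac14(\cos S+\sin S),\qquad c_2=1+\tfrac14(\cos S-\sin S).$$
These copula densities lie between $1/2$ and $3/2$. Their partial derivatives of any fixed order are bounded uniformly in $q$.

**Proposition 3** *In the model $\theta c_1+(1-\theta)c_2$, $\theta\in[0,1]$, the minimax squared error for $\theta$ is of order $1/n$ when the margins are known. It is of order $\min(1,q/n)$ when they are unknown. Both statements hold with absolute constants for all $n\ge1$ and $q\ge2$.*

With unknown margins, this single parameter can thus be estimated uniformly consistently if and only if $q=o(n)$. The proof is in Appendix A.4.

## Appendix: Proofs

We use the entropy inequality (Boucheron et al. 2013, Chapter 4): for bounded $Y$,
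$$\mathrm E_QY\le\mathrm{KL}(Q\|Q')+\ln\mathrm E_{Q'}e^Y.\tag{4}$$
We also use the following bound. If $Y\in[0,1]^q$ has independent coordinates and $|\partial_k^2f|\le A$ for all $k$, then
$$|\mathrm Ef(Y)-f(\mathrm EY)|\le\frac A2\sum_k\operatorname{Var}Y_k .\tag{5}$$
To see this, replace the coordinates by their means one at a time and apply Taylor's formula.

### A.1 Proof of Theorem 1

*Part (b).* Let $Z$ and $\tilde Z$ be the coordinatewise images of $U_1$ and $V_1$ under $T$. By assumption,
$$h(\tilde z)\ge h(z)+\langle\nabla h(z),\tilde z-z\rangle-\tfrac\Gamma2\|\tilde z-z\|_2^2.\tag{6}$$
The integral of $c$ over all coordinates except the $k$th equals 1 for almost every $u_k$. By Fatou's lemma, it is at most 1 for every $u_k\in(0,1)$. Take $\tilde z=z+te_k$ in (6), exponentiate, and integrate over the other coordinates of $u$. For almost every $u_k$ and all small $|t|$, this gives
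$$\mathrm E[e^{t\partial_kh(Z)}\mid U_{1,k}=u_k]\le e^{\Gamma t^2/2}.$$
Expanding at $t=0$ yields
$$\mathrm E[\partial_kh(Z)\mid U_{1,k}]=0,\qquad\mathrm E[\partial_kh(Z)^2]\le\Gamma.\tag{7}$$

Given $U_1=u$, the variable $r_{1,k}-1$ is binomial with parameters $n-1$ and $u_k$. Thus $\mathrm E[\tilde Z_k-Z_k\mid U_1]$ depends only on $U_{1,k}$. By (7), $\langle\nabla h(Z),\tilde Z-Z\rangle$ is integrable and centered.

The two samples have the same ranks, and their $k$th vectors of order statistics are independent and identically distributed. By exchangeability,
$$\mathrm E(\tilde Z_k-Z_k)^2=\frac2n\sum_r\operatorname{Var}T(W_{(r),1}).\tag{8}$$
Part (b) follows from (6), (8) and Lemma 1.

*Part (a), first bound.* Apply (b) with $T(u)=u$ and $\Gamma=q\Lambda$, and use $\sum_r\operatorname{Var}W_{(r),1}=n/\{6(n+1)\}$.

For the second bound we need a lemma. It is related to the level-two inequality of Talagrand (1996), and its use of entropy is in the spirit of Impagliazzo et al. (2014). Let $\delta_k$ denote the forward difference in coordinate $k$.

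**Lemma 2** *Let $\xi$ be a random vector in $\{0,1\}^q$, and let $\xi^*$ have independent coordinates with the same means. Suppose that $\mathrm{KL}(\xi\|\xi^*)\le J$. If $F:\{0,1\}^q\to\mathbb R$ satisfies $|\delta_k\delta_lF|\le\beta$ for all $k\ne l$, then*
$$|\mathrm EF(\xi)-\mathrm EF(\xi^*)|\le\beta q\sqrt{J(J+1)}.$$

*Proof* We may assume $\beta>0$. Set $u_k=\mathrm E\xi_k$ and $\pi_k=\mathrm E[\xi_k\mid\xi_1,\dots,\xi_{k-1}]$. Define
$$G_k(x)=\mathrm E\,\delta_kF(x_1,\dots,x_{k-1},0,\xi^*_{k+1},\dots,\xi^*_q),\qquad Y_k=G_k-\mathrm EG_k(\xi^*).$$
Telescoping over the coordinates gives $F(x)-\mathrm EF(\xi^*)=\sum_k(x_k-u_k)G_k(x)$. Since $G_k$ depends only on the first $k-1$ coordinates and $\mathrm E\pi_k=u_k$,
$$\mathrm EF(\xi)-\mathrm EF(\xi^*)=\sum_k\mathrm E[(\pi_k-u_k)Y_k(\xi)].\tag{9}$$
The chain rule and Pinsker's inequality give $\sum_k\mathrm E(\pi_k-u_k)^2\le J/2$.

Changing one coordinate changes $Y_k$ by at most $\beta$. The bounded differences estimate (Boucheron et al. 2013, Section 6.1) gives $\mathrm Ee^{sY_k(\xi^*)}\le e^{s^2q\beta^2/8}$ for all real $s$. Integrating $s$ against $N(0,2/(q\beta^2))$, we get
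$$\mathrm E\exp\{Y_k(\xi^*)^2/(q\beta^2)\}\le\sqrt2 .$$
By (4), $\mathrm EY_k(\xi)^2\le q\beta^2(J+1)$. The Cauchy–Schwarz inequality in (9) completes the proof. □

*Part (a), second bound.* Write $h=\ln c$. For $r\in\{1,\dots,n\}^q$, let
$$G(r)=\mathrm Eh(W_{(r_1),1},\dots,W_{(r_q),q}).$$
Spacings in different columns are independent and have mean $1/(n+1)$. Hence $|\delta_k\delta_lG|\le\Lambda/(n+1)^2$ for $k\ne l$.

Condition on $U_1=u$. The rank vector of the first observation is $(1,\dots,1)+\sum_{i=2}^n\xi_i$, where the vectors $\xi_i=(\mathbf 1\{U_{i,k}\le u_k\})_{k\le q}$ are i.i.d. Let $\xi_2^*,\dots,\xi_n^*$ be further independent vectors, each with independent Bernoulli$(u_k)$ coordinates. By data processing, $\mathrm{KL}(\xi_i\|\xi_i^*)\le\mathcal I(c)$.

Following Lindeberg's method, replace $\xi_i$ by $\xi_i^*$ for one $i$ at a time. At each step, apply Lemma 2 conditionally on the other vectors. This gives
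$$\big|\mathrm E[h(V_1)\mid U_1=u]-\mathrm Eh(V^u)\big|\le\frac{\Lambda q}{n}\{\mathcal I(c)+\tfrac12\}.\tag{10}$$
Here $V^u$ has independent coordinates, and $V^u_k$ has the law of $V_{1,k}$ given $U_{1,k}=u_k$. Its mean $\bar v(u)$ satisfies
$$\bar v_k(u)-u_k=\frac{1-2u_k}{n+1}.$$

By (8), $\mathrm E\operatorname{Var}(V_{1,k}\mid U_{1,k})\le\mathrm E(V_{1,k}-U_{1,k})^2\le1/(3n)$. So (5) yields
$$\int|\mathrm Eh(V^u)-h(\bar v(u))|\,c(u)\,du\le\frac{\Lambda q}{6n}.\tag{11}$$
Finally, expand $h(\bar v(U_1))$ around $U_1$. The linear term is centered by (7), and the remainder is at most $\Lambda q^2/(2n^2)$ in absolute value. Together with (10), (11) and Lemma 1, this gives
$$D_n(c)\le\Lambda q\Big\{\mathcal I(c)+\frac23+\frac q{2n}\Big\},$$
which proves the claim for $q\le n$. □

### A.2 Proof of Theorem 2

Write $\lambda=\lambda_n$. Let $P_n$, $\hat P_n$ and $P_n^V$ be the empirical measures of $(U_i)$, $(\hat U_i)$ and $(V_i)$. For a probability measure $Q$ on the cube, define
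$$\Xi(Q)=\sup_{\|\Delta\|_1\le2R}\Big\{\tfrac12Pf_\Delta-Qf_\Delta-\tfrac\lambda2\|\Delta\|_1\Big\}.$$
This is an offset supremum of the kind used by Liang et al. (2015). It is nonnegative, bounded and convex in $Q$.

*Step 1: a deterministic bound.* Let $\Delta=\hat\theta-\theta_0$, and let $\mathcal A$ be the support of $\theta_0$. Assumption 3(i), stationarity and (2) give
$$\hat P_nf_\Delta\le-\langle\zeta,\Delta\rangle\le\lambda\|\Delta_{\mathcal A}\|_1-\lambda\|\Delta_{\mathcal A^c}\|_1+\mu\|\Delta\|_2^2.$$
Since $Pf_\Delta\ge\alpha\|\Delta\|_2^2$ and $\mu\le\alpha/4$, it follows that
$$\tfrac\alpha4\|\Delta\|_2^2+\tfrac\lambda2\|\Delta\|_1\le\Xi(\hat P_n)+2\lambda\sqrt{k_0}\,\|\Delta\|_2.$$
The last term is at most $\alpha\|\Delta\|_2^2/8+8k_0\lambda^2/\alpha$. Hence
$$\alpha\|\Delta\|_2^2+4\lambda\|\Delta\|_1\le64k_0\lambda^2/\alpha+8\,\Xi(\hat P_n).\tag{12}$$

*Step 2: an exponential moment for the i.i.d. sample.* We claim that
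$$\mathrm E\exp\Big\{\frac n{2B}\,\Xi(P_n)\Big\}\le e^{2k_0}.\tag{13}$$
Consider the odd and even parts of $\Delta\mapsto f_\Delta$. By homogeneity, $|\psi'\Delta|$ and $|\Delta'H\Delta|$ are both at most $B\|\Delta\|_1/(2R)$ when $\|\Delta\|_1\le2R$. Set $y=\lambda R/B$. If $y\ge3$, then $\Xi\equiv0$ and (13) is trivial. Otherwise, let $N=\lceil6/y\rceil\le9/y$.

We discretize by Maurey's method (Pisier 1981). Given $\|\Delta\|_1\le2R$, let $Y$ equal $2R\operatorname{sign}(\Delta_j)e_j$ with probability $|\Delta_j|/(2R)$, and zero with the remaining probability. Let $v$ be the average of $N$ independent copies of $Y$. Then $v$ belongs to
$$\mathcal N=\{v\in(2R/N)\mathbb Z^d:\|v\|_1\le2R\}.$$
Moreover, $\mathrm Ev=\Delta$ and $\mathrm E\|v\|_1=\|\Delta\|_1$. Pointwise in $u$,
$$|\mathrm Ef_v-f_\Delta|=\frac{|\mathrm EY'HY-\Delta'H\Delta|}N\le\frac{B\|\Delta\|_1}{NR}\le\frac\lambda6\|\Delta\|_1 .$$
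Consequently, for every $Q$,
$$\Xi(Q)\le\max_{v\in\mathcal N}\Big\{\tfrac12Pf_v-Qf_v-\tfrac\lambda4\|v\|_1\Big\}.$$

For $|x|\le1/2$ we have $e^{-x}\le1-x+x^2$. Assumption 3(ii) therefore gives $Pe^{-f_v/(2B)}\le e^{-Pf_v/(4B)}$ for $v\in\mathcal N$. By independence, the left side of (13) is at most
$$\sum_{v\in\mathcal N}e^{-n\lambda\|v\|_1/(8B)}\le\Big(\frac{1+\rho}{1-\rho}\Big)^d,\qquad\rho=e^{-ny/(4N)}\le e^{-ny^2/36}\le\frac{k_0}{ed}.$$
This is at most $\exp\{2d\rho/(1-\rho)\}\le e^{2k_0}$, which proves (13).

*Step 3: passage to the pseudo-observations.* By (4) and (13),
$$\mathrm E\,\Xi(P_n^V)\le\frac{2B}n\{2k_0+D_n(c)\}.$$
Let $\bar P_n$ be the conditional expectation of $P_n^V$ given the data. This measure is the empirical beta copula. By convexity, $\mathrm E\,\Xi(\bar P_n)\le\mathrm E\,\Xi(P_n^V)$.

Given the data, each $V_{i,k}$ has variance at most $1/(4n)$. By (5), $|\bar P_nf_\Delta-\hat P_nf_\Delta|\le qBK/(8n)$ whenever $\|\Delta\|_1\le2R$. Thus
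$$8\,\mathrm E\,\Xi(\hat P_n)\le\frac Bn\{32k_0+16D_n(c)+qK\},$$
and (12) gives (3). With known margins, use (12) with $P_n$ and apply Jensen's inequality to (13). □

### A.3 Proof of Theorem 3

The upper bounds are Proposition 2. With known margins, its proof applies with the last statement of Theorem 2, and no condition on $q$ is needed.

For the lower bounds we use Fano's and Le Cam's inequalities (Tsybakov 2009, Chapter 2). We need the latter in the following form. If two sample laws are within total variation $1/2$, then under one of them any estimator has mean squared error at least $1/16$ of the squared distance between their parameters.

*Step 0: notation.* Let $N$ be an odd integer with $L/L_0\le N\le3L/L_0$. The constant $L_0$ is fixed in Step 3, and the constants $C,C_1,C_2$ below are absolute. Put
$$\sigma(x)=\sin8\pi x,\qquad w(x)=\frac{1-\cos8\pi x}{8\pi},\qquad F^t(x)=x+tw(x).$$
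For $x\in\mathbb R^q$, let $S(x)=2\pi N\sum_kx_k$.

The set $\{6,14,\dots,8N+6\}^q$ has $(N+1)^q\ge m+1$ elements. Choose distinct $a_0,\dots,a_m$ in it, and let $\chi_j(u)=\cos(2\pi a_j'u)$. We will repeatedly use the following cancellation.

(C) If $f$ has period $1/4$ and the integer $j$ is not divisible by 4, then $\int_0^1f(x)e^{2\pi ijx}dx=0$.

None of $N$, $2N$, $a_{j,k}$ and $a_{j,k}\pm N$ is divisible by 4.

*Step 1: two close laws.* Let $\eta=\frac12\min(1,I/q)^{1/2}$, so that $1/q\le\eta\le1/2$. For $0\le t\le1/(4qN)$, define on $[0,1]^q$
$$b_t(x)=\sum_\pm\frac{1\pm t/\eta}2\prod_{k=1}^q\{1\pm\eta\sigma(x_k)\},\qquad g_t=b_t\,\big(1+\tfrac12\cos S\big).$$
By (C), the cosine term vanishes when any one coordinate is integrated out. So $g_t$ is a probability density, and each of its margins has density $1+t\sigma$ and distribution function $F^t$. Since $|g_t/g_0-1|\le t/\eta$,
$$\mathrm{KL}(g_t^{\otimes n}\|g_0^{\otimes n})\le nt^2/\eta^2.\tag{14}$$

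*Step 2: their copulas.* Write $x_k=(F^t)^{-1}(u_k)$. The copula density of $g_t$ is $\gamma_t=e^{A_+}+e^{A_-}$, where
$$A_\pm(t,u)=\ln\frac{1\pm t/\eta}2+\sum_k\ln\frac{1\pm\eta\sigma(x_k)}{1+t\sigma(x_k)}+\ln\big\{1+\tfrac12\cos S(x)\big\}.$$
Since $t\le1/8$, the derivatives of $(t,u_k)\mapsto x_k$ up to order three are bounded by an absolute constant.

Let $\partial^r$ denote any partial derivative of order $r$ in $u$. Using $1/\eta\le q$, $t/\eta\le1/4$ and $|\partial_tS(x)|\le CqN$, the chain rule gives
$$|\partial^rA_\pm|\le CN^r\quad(r=1,2),\qquad|\partial_t\partial^rA_\pm|\le CqN^{r+1}\quad(r=0,1,2).$$
After enlarging $C$, we get $|\partial^r\gamma_t|\le CN^r\gamma_t$ and $|\partial_t\partial^r\gamma_t|\le CqN^{r+1}\gamma_t$ for $r\le2$. The case $r=0$ shows that $\gamma_t\le e^{C/4}\gamma_0$. Integrating in $t$, we find $C_1\ge1$ such that, for $t>0$,
$$\varphi:=\frac{\gamma_t-\gamma_0}{tqN}\qquad\text{satisfies}\qquad|\partial^r\varphi|\le C_1N^r\gamma_0,\quad r=0,1,2.\tag{15}$$

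Next we bound $\varphi$ from below. Let $\vartheta(x)=2\pi Nt\sum_kw(x_k)$, which lies in $[0,1/8]$. We have
$$(1+\tfrac12\cos S)\sin(S+\vartheta)=\sin(S+\vartheta)+\tfrac14\sin(2S+\vartheta)+\tfrac14\sin\vartheta .$$
Both $b_t$ and $\vartheta$ have period $1/4$ in each coordinate. Hence (C) gives
$$\int\gamma_t\sin S=\int g_t\sin(S+\vartheta)=\frac14\int b_t\sin\vartheta\ge\frac18\int b_t\vartheta=\frac{tqN}{32}.$$
The same identity shows that $\int\gamma_0\sin S=0$. So $\int|\varphi|\ge1/32$, and the Cauchy–Schwarz inequality gives
$$\int\varphi^2/b_0\ge2^{-10}.\tag{16}$$

We also have the orthogonality relations
$$\int\varphi\chi_j=0,\qquad\int b_0\chi_i\chi_j=\tfrac12\mathbf 1\{i=j\}.\tag{17}$$
For the first, note that $x_k-u_k$ has period $1/4$ in $u_k$. Thus $\gamma_t$ and $\gamma_0$ are combinations of $1$, $\cos S(u)$ and $\sin S(u)$ with coefficients of period $1/4$, and (C) applies. For the second, the Fourier coefficients of $b_0$ are supported in $\{0,\pm4\}^q$. On the other hand, $a_i+a_j$ has a coordinate of modulus at least 8, and so does $a_i-a_j$ when $i\ne j$.

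*Step 3: the dictionary.* Fix an integer $s$ with $1\le s\le k_0/2$. Let
$$G_1=\{1,\dots,s\},\qquad G_2=\{s+1,\dots,2s\},\qquad G_3=\{2s+1,\dots,m\},$$
where $G_3$ may be empty. Let $\bar\chi_1$ and $\bar\chi_2$ be the averages of $\chi_j$ over $G_1$ and $G_2$. Define
$$c_j=\gamma_0+\begin{cases}b_0(\chi_j-\bar\chi_1)/16,&j\in G_1,\\ b_0(\chi_j-\bar\chi_2)/16+\varphi/(4C_1\sqrt s),&j\in G_2,\\ b_0(\chi_j+\chi_0)/16,&j\in G_3.\end{cases}$$
The one-dimensional margins of $\varphi$ vanish, and by (C) so do those of $b_0\chi_j$. From $b_0\le2\gamma_0$ and (15), we get $\gamma_0/2\le c_j\le3\gamma_0/2$. The $c_j$ are therefore copula densities, and (M1) holds with $M=3$.

For $r=1,2$, we have $|\partial^rb_0|\le Cb_0$ and $|\partial^r\chi_j|\le(28\pi N)^r$. With Step 2, this gives $|\partial^rc_j|\le(C_2N)^rc_j$ for some $C_2\ge28\pi$. Setting $L_0=3C_2$ yields (M3).

Since $c_j\le9b_0/4$ and $\int b_0^2\le(1+\eta^2/2)^q$, Jensen's inequality gives
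$$\mathcal I(c_j)\le\ln\int c_j^2\le2\ln\tfrac94+\tfrac I8\le I$$
for $I\ge2$. This is (M4).

For (M2), let $\sum_j\Delta_j=0$. Put $T_i=\sum_{j\in G_i}\Delta_j$ and $E=\|\Delta\|_2^2-(T_1^2+T_2^2)/s$, which is nonnegative. By (16) and (17),
$$\int\frac{(\sum_j\Delta_jc_j)^2}{b_0}\ge\frac{E+T_3^2}{512}+\frac{T_2^2}{2^{14}C_1^2s}.$$
Since $T_1=-T_2-T_3$, we have $\|\Delta\|_2^2\le3(E+T_3^2+T_2^2/s)$. As $c_1\le9b_0/4$, (M2) holds with $\kappa_0=2^{-17}C_1^{-2}$.

*Step 4: the cost of the margins.* Choose
$$t=\min\Big\{\frac\eta{2\sqrt n},\ \frac1{4C_1qN\sqrt s}\Big\},\qquad\omega=4C_1tqN\sqrt s\le1 .$$
Let $\theta^0$ be uniform on $G_1$. Let $\theta^1$ spread mass $1-\omega$ uniformly on $G_1$ and mass $\omega$ uniformly on $G_2$. Both vectors are $k_0$-sparse, and
$$c_{\theta^0}=\gamma_0,\qquad c_{\theta^1}=\gamma_0+tqN\varphi=\gamma_t .$$
With margins $F^0$ and $F^t$ respectively, the data have densities $g_0$ and $g_t$. By (14) and Pinsker's inequality, the two sample laws are within total variation $1/2$. Moreover,
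$$\|\theta^1-\theta^0\|_2^2=2\omega^2/s,\qquad\|\theta^1-\theta^0\|_1^2=4\omega^2,$$
where
$$\omega^2=\min\Big\{1,\frac{C_1^2N^2sq\min(q,I)}n\Big\}\gtrsim\min\Big(1,\frac{s\tau}n\Big).$$
Taking $s=1$ gives $\mathcal R_2\gtrsim\min(1,\tau/n)$. Taking $s=\lfloor k_0/2\rfloor$ gives $\mathcal R_1\gtrsim\min(1,k_0\tau/n)$.

*Step 5: the sparsity term.* This step is standard; compare Dalalyan and Sebbar (2018, Theorem 3.1). Take uniform margins and the dictionary $c_j=1+\chi_j/2$. It satisfies $1/2\le c_j\le3/2$ and $\int(c_\theta-c_{\theta'})^2=\|\theta-\theta'\|_2^2/8$. It belongs to $\mathcal D$, and $\mathrm{KL}(c_\theta\|c_{\theta'})\le\|\theta-\theta'\|_2^2/4$.

In $\{2,\dots,m\}$, choose $k_0-1$ disjoint blocks of size $J=\lfloor(m-1)/(k_0-1)\rfloor$. Since $\max(2,m/k_0)\le J+1\le4m/k_0$,
$$\tfrac13\ln(em/k_0)\le\ln(J+1)\le2\ln(em/k_0).$$
Let $\epsilon^2=\ln(J+1)/(5n)$, so that $k_0\epsilon\le1$. In each block, independently, choose uniformly among $J+1$ options: either no weight, or weight $\epsilon$ on one index. Put the remaining weight on index 1.

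Given the other blocks, the $J+1$ sample laws associated with one block have pairwise divergences at most $n\epsilon^2/2=\ln(J+1)/10$. Any rule therefore misidentifies the option with probability at least $1/4$. This follows from Fano's inequality if $J\ge2$, and from Pinsker's inequality if $J=1$.

On that block, distinct options are at least $\epsilon$ apart in both norms. Summing over the blocks gives
$$\mathrm E\|\tilde\theta-\theta_0\|_\nu^\nu\ge\frac{k_0-1}4\Big(\frac\epsilon2\Big)^\nu,\qquad\nu=1,2.$$
With Jensen's inequality for $\nu=1$, we obtain $\mathcal R_\nu\gtrsim k_0^{2/\nu}\ln(em/k_0)/n$, even when the margins are known. Together with Step 4, this proves the theorem. □

### A.4 Proof of Proposition 3

The dictionary satisfies (M1)–(M4) with $M=3$, $\kappa=1/24$, $L=2\pi$ and $I=2$. The upper bounds follow from Proposition 2 and its known-margin version. With known margins, the divergence between the laws with weights $\theta$ and $\theta'$ is at most $(\theta-\theta')^2/4$. Le Cam's inequality then gives the lower bound of order $1/n$.

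For unknown margins, use the notation of Appendix A.3 with $N=1$. Let
$$t=\min\Big\{\frac1q,\frac1{4\sqrt{nq}}\Big\},\qquad\beta=\frac{tq}4,\qquad A=\frac1{4\cos\beta}\le\frac12 .$$
The weights $\theta_\pm=(1\pm\tan\beta)/2$ give the copula densities $1+A\cos(S\mp\beta)$. With margins $F^{\pm t}$, the data have densities
$$g_\pm(x)=\big[1+A\cos\{S(x)\mp Y(x)\}\big]\prod_k\{1\pm t\sigma(x_k)\},\qquad Y(x)=\frac t4\sum_k\cos8\pi x_k .$$

The squared Hellinger distance is subadditive over products. So the square root of $\prod_k\{1\pm t\sigma(x_k)\}$ is within $t\sqrt{q/2}$ of 1 in $L^2$. Also, $\|Y\|_{L^2}=t\sqrt{q/32}$, and $y\mapsto(1+A\cos y)^{1/2}$ is $\frac12$-Lipschitz. Hence
$$\big\|\sqrt{g_\pm}-\sqrt{1+A\cos S}\big\|_{L^2}\le\sqrt{\tfrac32}\;t\sqrt{\tfrac q2}+\tfrac12\,t\sqrt{\tfrac q{32}}\le t\sqrt q .$$
The two sample laws are therefore within total variation $2t\sqrt{nq}\le1/2$. Finally,
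$$\theta_+-\theta_-\ge\beta=\min\Big\{\frac14,\ \frac1{16}\sqrt{\frac qn}\Big\},$$
and Le Cam's inequality completes the proof. □

## References

Bell, C. B., Doksum, K. A. (1965). Some new distribution-free statistics. *The Annals of Mathematical Statistics*, 36, 203–214.

Bobkov, S., Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259).

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration inequalities*. Oxford: Oxford University Press.

Dalalyan, A. S., Sebbar, M. (2018). Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning*, 1, 1–35. arXiv:1701.05009.

Fermanian, J.-D., Poignard, B. (2024). Sparse M-estimators in semi-parametric copula models. *Bernoulli*, 30. arXiv:2112.12351.

Gauss, J., Nagler, T. (2025). Properties of stepwise parameter estimation in high-dimensional vine copulas. arXiv:2511.17291.

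Genest, C., Ghoudi, K., Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika*, 82, 543–552.

Hoff, P. D., Niu, X., Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli*, 20, 604–622.

Impagliazzo, R., Moore, C., Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 173–176.

Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*, 1260–1285.

Loh, P. L., Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16, 559–616.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. Palaiseau: École Polytechnique.

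Poignard, B., Fermanian, J.-D. (2022). The finite sample properties of sparse M-estimators with pseudo-observations. *Annals of the Institute of Statistical Mathematics*, 74, 1–31.

Segers, J., Sibuya, M., Tsukahara, H. (2017). The empirical beta copula. *Journal of Multivariate Analysis*, 155, 35–51.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16, 243–258.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
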